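# Non-Adaptive Group Testing With Markovian Correlation and Noise: The Optimal Rate in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items on a line are infected according to a two-state Markov chain, in bursts of mean length $1/\beta$. For logarithmically many infections and noiseless tests, Ravi and Shomorony gave an efficient non-adaptive scheme that exceeds the entropy bound by a factor $1/\ln 2$. We give an asymptotically optimal scheme for $K=n^{\theta+o(1)}\to\infty$ expected infections, for every $\theta\in[0,1)$ and every finite memoryless noise channel. Its decoder runs in time $O(n\log^2 n)$, and the matching converse covers all designs and all decoders. The optimal constant is the limit of an optimization problem on blocks of consecutive items. For $\theta=0$ the optimal number of tests is $(1+o(1))\beta K\log n/\mathrm{Cap}$, where $\mathrm{Cap}$ is the capacity of the channel.

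## I. Introduction

Suppose that $n$ items lie on a line, that infections occur in runs of consecutive items, and that all pooled tests are chosen before any outcome is seen. We ask how many tests are needed to find every infected item when outcomes are unreliable, and whether that many suffice for a fast decoder.

Group testing goes back to Dorfman [1] and is surveyed in [2]. Independent infections provide a benchmark. With $K=n^{\theta}$ expected infections and no noise, the optimal number of tests is asymptotically $\max\{1-\theta,\theta/\ln 2\}K\log n$, and it is attained in polynomial time [3], [4].

Ravi and Shomorony [5], motivated in part by spatial transcriptomics, let the infections follow a Markov chain that leaves the infected state with probability $\beta$. For $K=\Theta(\log n)$ and noiseless tests, they place the optimal number of tests $\tau^*K\log n$ in the range
$$\beta\le\tau^*\le\beta/\ln 2 .\tag{1}$$
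The upper bound uses a random block design and a fast per-item decoder.

An exact answer has to balance several tasks. Tests made of long blocks locate bursts cheaply but say little about where they end. Tests made of isolated items find the ends, but short bursts enter fewer of them than long ones. With noise, a single infected item must also be told apart from a false alarm.

We describe a design by its *profile*, which records how often each subset of a block enters each kind of test. Every successful design yields a profile that satisfies two families of inequalities. Conversely, every such profile yields a spatially coupled design that can be decoded block by block. Our contributions are as follows.

- We characterize $\tau^*$ for every $\theta\in[0,1)$ and every finite memoryless channel.
- We show that every rate above $\tau^*$ is achievable with decoding time $O(n\log^2n)$.
- For $\theta=0$ we obtain $\tau^*=\beta/\mathrm{Cap}$. This closes the gap in (1) with an efficient decoder. Even when 5% of the outcomes are flipped, $\tau^*\approx1.40\beta$ is below the noiseless upper bound in (1).
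- We give single-letter bounds that are within a factor of two for all $\theta$, and a single-letter formula for $\theta$ near 1.

**Related Work:** The closest work is [5] and its conference version [6]. The latter extends the block design to $O(n^\theta)$ infections and shows that, for some parameters, it beats the best scheme that ignores correlation. Portnoy, Solomon and Cohen [7] give a trellis-based decoder and sufficient conditions for Markov priors. Graph-based priors are studied in [8], [9]. For independent infections with noise, exact thresholds for particular random designs appear in [10], [11], and [10] attains its threshold efficiently. We know of no earlier matching bounds for a Markov prior with noisy tests.

We build on several known ideas. Spatial coupling followed by an expansion-based clean-up comes from [3], [10], and our scores are of the kind used in separate decoding [12]. The shift argument in Lemma 1 is modeled on potential-function proofs of threshold saturation [13]. In the converse, revealing some of the infections to the decoder follows [14], and the use of a correlation inequality follows [15]. Pruning the design, thinning the population and extracting independent neighborhoods are adapted from [3], [4]. We also use, and reprove, a convex-order comparison [16] and a lower bound for binary testing in the style of [17].

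## II. Problem Setting

Fix $\beta\in(0,1)$. The infection vector $U^n$ is a stationary Markov chain on $\{0,1\}$. It moves from 0 to 1 with probability $\alpha=\alpha_n$ and from 1 to 0 with probability $\beta$. Put $q=\alpha/(\alpha+\beta)$ and $K=nq$. We assume
$$K\to\infty,\qquad \log K/\log n\to\theta\in[0,1),$$
so that $\alpha\sim\beta q=n^{\theta-1+o(1)}$. The regime of [5] has $\theta=0$.

A design is a list of $T$ subsets of $[n]=\{1,\dots,n\}$. Let $V_t$ indicate that test $t$ contains an infected item. Given $U^n$, the outcomes $Y_t$ are independent with laws $W_{V_t}$, where $W_0\ne W_1$ are fixed distributions on a finite alphabet. All parameters are known to the designer and the decoder.

**Definition 1.** A rate $\tau$ is *achievable* if there are designs and decoders with $T/(K\log n)\to\tau$ and $\Pr(\hat U^n\ne U^n)\to0$. It is *efficiently achievable* if the decoder, given the design as adjacency lists, uses $O(n\log^2n)$ arithmetic operations. The infimum of the achievable rates is $\tau^*$.

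**Notation:** Logarithms and information measures are in base 2, and "whp" means with probability $1-o(1)$. Let $I(v)$ be the mutual information across the channel when the input is 0 with probability $v$, and let $\mathrm{Cap}=\max_v I(v)$. Define
$$Q_x=e^{-x}W_0+(1-e^{-x})W_1,\qquad F(x,\lambda)=e^{x-\lambda}I(e^{-x}).$$
Differentiation gives
$$\partial_xF(x,\lambda)=e^{x-\lambda}D(W_1\|Q_x).\tag{2}$$
This is nonincreasing in $x$, because $D(W_1\|Q_x)$ is a convex function of $e^{-x}$ that vanishes at 0. So $F$ is increasing and concave in $x$, nonincreasing in $\lambda$, and $F(0,\lambda)=0$. In particular,
$$(x/\lambda)\,I(e^{-\lambda})\le F(x,\lambda)\le\mathrm{Cap}\qquad(0\le x\le\lambda).\tag{3}$$

For $s\in[0,1]$ and $\lambda>0$, let
$$Z_s=\sum_{y:\,W_0(y)W_1(y)>0}W_0(y)^{1-s}W_1(y)^s,\qquad \phi_s(\lambda)=-\log\big(1-(1-Z_s)e^{-\lambda}\big).$$
The function $\phi_s(\lambda)$ is nonnegative, continuous, concave in $s$ and nonincreasing in $\lambda$. It is positive for $0<s<1$. We will also use
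$$\phi_s(\lambda)\ge e^{-\lambda}(1-Z_s)\log e,\qquad \lim_{s\uparrow1}\frac{(1-Z_s)\log e}{1-s}=D(W_1\|W_0).\tag{4}$$
The limit is finite exactly when $Z_1=1$. With $Z_{1-s}$ in place of $Z_s$ the limit is $D(W_0\|W_1)$, which is finite exactly when $Z_0=1$.

## III. Main Results

Cut the line into consecutive blocks of a constant length $C\ge2$. The *pattern* $P_B\subseteq[C]$ of block $B$ is its set of infected positions. A pattern $P$ with $r(P)$ maximal runs has probability $\Theta(\alpha^{r(P)})$. Let $\bar r$ be the largest integer $r$ with $n\alpha^r\not\to0$, so that $1\le\bar r\le1/(1-\theta)$. Call $P$ *admissible* if $r(P)\le\bar r$.

A nonempty interval $P$ has probability $(1+o(1))Cq\,p(P)$, where
$$p(P)=\tfrac1C\,\beta^{2-|P\cap\{1,C\}|}(1-\beta)^{|P|-1}.$$
Any $h+1$ consecutive items are all infected with probability $q(1-\beta)^h$. Hence, summing over intervals,
$$\sum_{P\supseteq[i-h,i]}p(P)=\frac{(1-\beta)^h}{C},\qquad \bar p:=\sum_Pp(P)=\beta+\frac{1-\beta}C.\tag{5}$$

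**Definition 2.** A *profile* consists of finitely many *classes* $m$ with weights $\mu_m>0$ summing to 1, finitely many *pools* $j$ with sizes $\rho_j>0$, and *degrees* $\delta_j(m,S)\ge0$ for nonempty $S\subseteq[C]$. Every pool has some positive degree. The *cost* is $\sum_j\rho_j$.

Informally, pool $j$ has $\rho_jK\log n$ tests, and each block of class $m$ puts its subset $S$ into $\delta_j(m,S)\log n$ of them.

Let $d_j(m,P'|P)$ be the sum of $\delta_j(m,S)$ over the sets $S$ that meet $P'$ and miss $P$. A *type* is a pair $a=(m,P)$ with $P$ a nonempty interval. It has weight $\omega_a=\mu_mp(P)$ and degrees $d_j(a)=d_j(m,P|\emptyset)$. For a set $A$ of types, put
$$\omega(A)=\sum_{a\in A}\omega_a,\qquad x_j(A)=\frac1{\rho_j}\sum_{a\in A}\omega_ad_j(a).$$
The *load* of pool $j$ is $\lambda_j=x_j(\text{all types})$. For two patterns $P,P'$, put
$$E_m(s)=\sum_j\big[d_j(m,P'|P)\,\phi_s(\lambda_j)+d_j(m,P|P')\,\phi_{1-s}(\lambda_j)\big],$$
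$$g(s)=1-(1-\theta)\big((1-s)r(P)+s\,r(P')\big).$$
For admissible patterns, $0\le g\le1$.

**Definition 3.** A profile is *feasible* if both of the following hold.

- **(F1)** For every nonempty set $A$ of types, $\sum_j\rho_jF(x_j(A),\lambda_j)>(1-\theta)\,\omega(A)$.
- **(F2)** For every class $m$ and all distinct admissible $P,P'$, some $s\in[0,1]$ has $E_m(s)>g(s)$.

Let $\tau_C$ be the infimum of the costs of feasible profiles.

Condition (F1) says that the tests carry enough information to locate the blocks with types in $A$ once all other infections are known. Condition (F2) says that no single block confuses $P$ with $P'$. It is symmetric in $P$ and $P'$, and by continuity one may take $0<s<1$.

**Theorem 1 (Converse).** *There is a constant $c_W$, depending only on the channel, such that every achievable rate $\tau$ satisfies*
$$\tau_C\le\big(1+2\beta^{-2}(1-\beta)^R\big)\tau+c_WR/C$$
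*for all integers $R\ge1$ and $C>2R$.*

The proof is in Appendix D. Our main result matches this bound with a fast decoder.

**Theorem 2 (Achievability).** *For every $C\ge2$, every rate $\tau>\tau_C$ is efficiently achievable.*

Taking $R$ of order $\log C$ in Theorem 1 gives $0\le\tau_C-\tau^*=O((\log C)/C)$. Therefore
$$\tau^*=\lim_{C\to\infty}\tau_C,$$
and **every rate above $\tau^*$ is efficiently achievable**.

To make this more explicit, let $\phi_*=\max_s\phi_s$ and $\tau_{\rm ent}=(1-\theta)\beta/\mathrm{Cap}$. Define
$$\tau_{\rm loc}=\inf\Big\{\int\frac{d\nu_1}{\lambda}+\beta\int\frac{d\nu_2}{\lambda}\ :\ \int\phi_*\,d\nu_1\ge\theta,\ \ \int\phi_s\,d(\nu_1+\nu_2)\ge1-s(1-\theta)\Big\}.$$
The infimum is over $s\in[0,1]$ and finitely supported measures $\nu_1,\nu_2$ on loads $\lambda\in(0,\infty)$. These measures describe tests of isolated items and tests of whole blocks, respectively.

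**Corollary 1.** *For all parameters,*
$$\max\{\tau_{\rm ent},\tau_{\rm loc}\}\le\tau^*\le\tau_{\rm ent}+\tau_{\rm loc}.$$
*For $\theta=0$ we have $\tau^*=\beta/\mathrm{Cap}$. There is $\theta_1<1$, depending only on the channel, such that $\tau^*=\tau_{\rm loc}$ for $\theta>\theta_1$.*

The proof is in Appendix E. If $Z_s$ is minimized at $s=1$, the second constraint follows from the first, and $\tau_{\rm loc}=\theta/\max_\lambda\lambda\phi_*(\lambda)$. This covers erasures, false negatives, and noiseless tests, for which $\tau_{\rm loc}=\theta/\ln2$.

## IV. Proof of Theorem 2

Fix a feasible profile of cost less than $\tau$. The decoder may replace each outcome by a uniform symbol with a small constant probability. The finitely many strict inequalities (F1) and (F2), taken with $0<s<1$, survive this change. We therefore assume that $W_0$ and $W_1$ are strictly positive. The fewer than $C$ items after the last full block are healthy whp, and we declare them so.

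### A. Testing and Decoding Scheme

Let $w$ and $L$ be constants chosen below. Divide the blocks into $L$ equal *segments*, and divide each segment into classes in proportions $\mu_m$, up to rounding. For each pool $j$ and each $b\in[L+w-1]$, create a *bin* $(j,b)$ of $\lceil\rho_jK\log n/L\rceil$ tests.

Consider a block of class $m$ in segment $z$. For each $j$, each $S$ and each $b\in[z,z+w-1]$, it draws $\lceil\delta_j(m,S)\log n/w\rceil$ tests from bin $(j,b)$, independently and uniformly. It puts its items in positions $S$ into each of them. We call each draw an *edge*, and say that the edge is *live* for a pattern $P$ if $S\cap P\neq\emptyset$.

For a type $a=(m,P)$, *group* $(a,z)$ consists of the blocks of class $m$ in segment $z$ whose true pattern is $P$. The decoder looks for the groups one at a time. When the groups indexed by $\mathcal R$ remain, their load on bin $(j,b)$ is
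$$x_{j,b}=\frac1w\sum_{(a,z)\in\mathcal R:\ z\le b<z+w}x_j(\{a\}).\tag{6}$$
Let $\lambda_{j,b}\le\lambda_j$ be the value of (6) when all groups remain. The next lemma, proved in Appendix A, supplies the order.

**Lemma 1.** *There are $w$ and $\gamma_0>0$ such that, for every $L$, the groups can be ordered so that each group $(a,z)$ satisfies*
$$J(a,z):=\sum_j\frac{d_j(a)}w\sum_{b=z}^{z+w-1}\partial_xF(x_{j,b},\lambda_j)\ge1-\theta+\gamma_0,$$
*where $\mathcal R$ in (6) consists of $(a,z)$ and all later groups.*

Fix this $w$, and fix $L$ with $(1+w/L)\sum_j\rho_j<\tau$. After padding with empty tests, the rate is $\tau$. Let $\gamma\le\gamma_0/4$ be a small positive constant.

The decoder keeps an estimated pattern for every block, initially empty. A test is *covered* for block $B$ if it receives an edge of another block that is live for that block's estimate. Given numbers $x_{j,b}\ge0$, define the score
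$$\Lambda_B(P)=\sum\log\frac{W_1(Y_t)}{Q_{x_{j,b}}(Y_t)}.\tag{7}$$
The sum is over the edges of $B$ that are live for $P$ and whose test is not covered for $B$. In each term, $t$ and $(j,b)$ are the test and bin of the edge. Decoding has three phases.

1. **Guess.** With $x_{j,b}=\lambda_{j,b}$, let $\tilde P_B$ maximize $\Lambda_B$ over admissible patterns. The estimates stay empty.
2. **Sweep.** Take the groups in the order of Lemma 1, with $x_{j,b}$ given by (6). At group $((m,P),z)$, examine the blocks of class $m$ in segment $z$ that have $\tilde P_B=P$. Set the estimate of such a block to $P$ if $\Lambda_B(P)\ge(1-\theta+2\gamma)\log n$.
3. **Clean-up.** Set $x_{j,b}=0$. For $\lceil\log n\rceil$ rounds, simultaneously replace each estimate by an admissible maximizer of the penalized score $\Lambda_B(P)-(1-\theta)r(P)\log n$.

There are $O(n\log n)$ edges. With a counter of live edges at each test, one pass computes all scores in time $O(n\log n)$. The number of groups is constant, so the total time is $O(n\log^2n)$.

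### B. Error Analysis

Draw independent $Y_t^0\sim W_0$ and $Y_t^1\sim W_1$ for each test, and let $Y_t=Y_t^{V_t}$. Each decoding step has a *reference* configuration. It is empty in the first phase and equal to the truth in the third. During the sweep, it gives the blocks of earlier groups their true patterns and leaves all other blocks empty.

The *ideal score* is (7) with two changes. First, covers are computed from the reference. Second, an edge of $B$ reads $Y_t^1$ if it is live for $P_B$ or if another block puts an infected item into $t$, and it reads $Y^0_t$ otherwise.

**Lemma 2.** *For small enough $\gamma$, the following hold whp.*

*(a) In the first phase, for all but $o(K)$ infected blocks, the ideal score of $P_B$ exceeds that of every other admissible pattern by at least $\gamma\log n$.*

*(b) At the step for group $((m,P),z)$, the ideal score of $P$ is at least $(1-\theta+3\gamma)\log n$ for all but $o(K)$ blocks of the group. It is at most $(1-\theta+\gamma)\log n$ for all but $o(K)$ healthy blocks.*

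*(c) All true patterns are admissible, and only $o(K)$ have more than one run. In the third phase, in every block, the penalized ideal score of $P_B$ exceeds that of every other admissible pattern by at least $\gamma\log n$.*

Call a block *disturbed* if one of its scores differs from the corresponding ideal score by at least $(\gamma/2)\log n$.

**Lemma 3.** *There is $\epsilon>0$ such that whp the following holds at every step and for every estimate. If the estimate differs from the reference on a set $\mathcal D$ of at most $\epsilon K$ blocks, then at most $|\mathcal D|/2$ blocks are disturbed.*

These lemmas are proved in Appendices B and C. Assume their conclusions hold.

In the first phase $\mathcal D$ is empty, so no block is disturbed. Hence $\tilde P_B=P_B$ for all but $o(K)$ infected blocks.

In a step of the sweep, a block can enter $\mathcal D$ only if it is disturbed, is an infected block with a wrong guess, or is an exception in Lemma 2(b). So $|\mathcal D|$ grows to at most $\frac32|\mathcal D|+o(K)$. The number of steps is constant, and only $o(K)$ infected blocks belong to no group. Thus the sweep ends with $o(K)$ wrong estimates.

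In each round of the clean-up, every undisturbed block receives its true pattern. The number of wrong estimates therefore at least halves, and it is zero after $\lceil\log n\rceil$ rounds. The error probability vanishes on average over the design, and hence also for some deterministic sequence of designs. This proves Theorem 2. ∎

## V. Conclusion

For Markovian infections with fixed mean burst length, near-linear-time decoding costs nothing in the leading number of tests, for any sparsity exponent and any finite memoryless channel.

For intermediate $\theta$, our characterization is a limit of optimization problems, and we do not have a closed form for general channels. The constant in the running time grows at least exponentially with the block length for a general profile. Reducing it, and allowing $\beta$ to vanish with $n$, are natural next steps.

## Appendix A: Proof of Lemma 1

We build the order greedily, taking the segments of each type from left to right. Let $A$ be the set of unfinished types, and let $z_a$ be the first remaining segment of $a\in A$. It suffices to find $a\in A$ with $J(a,z_a)\ge1-\theta+\gamma_0$.

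Write $f_j=\partial_xF(\cdot,\lambda_j)$. This function is nonincreasing, and $f_j(0)<\infty$ because the channel is strictly positive. We have
$$x_{j,b}\le\bar x_{j,b}:=\sum_{a\in A}x_j(\{a\})\min\Big\{1,\frac{(b-z_a+1)_+}w\Big\}.$$
As $b$ grows, $\bar x_{j,b}$ rises from 0 to $x_j(A)$ with increments
$$\bar x_{j,b}-\bar x_{j,b-1}=\frac1{w\rho_j}\sum_{a\in A:\ z_a\le b<z_a+w}\omega_ad_j(a)\le\frac{\lambda_j}w .$$
Exchanging the order of summation gives
$$\sum_{a\in A}\omega_aJ(a,z_a)\ge\sum_j\rho_j\sum_b(\bar x_{j,b}-\bar x_{j,b-1})f_j(\bar x_{j,b})\ge\sum_j\rho_j\Big[F(x_j(A),\lambda_j)-\frac{\lambda_jf_j(0)}w\Big].$$
The last step compares a Riemann sum of a monotone function with its integral.

There are finitely many sets $A$. By (F1), for large $w$ and small $\gamma_0$, the right side is at least $(1-\theta+\gamma_0)\omega(A)$ for all of them. Some $a\in A$ therefore has the required property. ∎

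## Appendix B: Proof of Lemma 2

**Typical infections.** By Markov's inequality, whp no block has more than $\bar r$ runs, and for each $r$ at most $n\alpha^r\log n$ blocks have $r$ runs. For $r\ge2$ this number is $o(K)$.

The size of group $(a,z)$ has mean $(1+o(1))K\omega_a/L$. Its variance is $O(K)$, since the indicators for two blocks at distance $h$ have covariance $O(q|1-\alpha-\beta|^h)$. So whp every group has size $(1+o(1))K\omega_a/L$. Fix $U^n$ with these properties.

**Typical bins.** Fix a step, and let $H_t\le V_t$ indicate that test $t$ receives an edge that is live for the reference. Consider the empirical law of $(H_t,V_t,Y_t^0,Y_t^1)$ over bin $(j,b)$. Counting edges shows that its expectation tends to the *nominal law*, in which
$$\Pr(H=0)=e^{-(\lambda_{j,b}-x_{j,b})},\qquad\Pr(V=0\mid H=0)=e^{-x_{j,b}},$$
and $Y^0\sim W_0$, $Y^1\sim W_1$ are independent of $(H,V)$.

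The empirical law depends on $O(K\log n)$ independent edges and noise pairs, each of which changes it by $O(1/(K\log n))$. By McDiarmid's inequality it is whp within $o(1)$ of the nominal law, for all bins and all references. Deleting the edges of one block changes it by only $O(1/K)$.

For a block $B$, we may therefore condition on the noise and on the edges of all other blocks, and assume that the resulting empirical laws are within $o(1)$ of nominal, uniformly in $B$. The edges of $B$ then make $O(\log n)$ independent bounded contributions to the ideal scores. Using the nominal law instead changes means by $o(\log n)$ and exponential moments by a factor $n^{o(1)}$.

**Part (a).** Compare the true pattern $P$ with an admissible $P'\ne P$, and write $Q=Q_{\lambda_{j,b}}$. An edge live only for $P$ adds $D(W_1\|Q)>0$ to the mean difference of scores. An edge live only for $P'$ adds $D(Q\|W_1)>0$. By (F2) and $g\ge0$, there are $\Omega(\log n)$ such edges.

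For small $\gamma$, Chebyshev's inequality shows that each of the $O(K)$ infected blocks fails with probability $o(1)$. Markov's inequality gives (a).

**Part (b).** By (2) and $\lambda_{j,b}\le\lambda_j$, a block of the group has mean ideal score at least $(J(a,z)-o(1))\log n$. Since $J(a,z)\ge1-\theta+4\gamma$, the first claim follows as in (a).

For a healthy block, an uncovered edge nominally reads a sample of $Q_{x_{j,b}}$. Its ideal score $\Lambda$ therefore has $\mathbb E2^{\Lambda}=n^{o(1)}$. The expected number of healthy blocks with $\Lambda>(1-\theta+\gamma)\log n$ is at most $n^{\theta-\gamma+o(1)}=o(K)$.

**Part (c).** Let $P$ be the true pattern, and let $\Xi$ be the penalized ideal score of $P'$ minus that of $P$. Take $s$ from (F2). In the nominal value of $\mathbb E2^{s\Xi}$, an edge live only for $P'$ contributes the factor
$$1-e^{-\lambda_{j,b}}+e^{-\lambda_{j,b}}Z_s\le2^{-\phi_s(\lambda_j)}.$$
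An edge live only for $P$ contributes at most $2^{-\phi_{1-s}(\lambda_j)}$. Hence
$$\Pr(\Xi\ge-\gamma\log n)\le n^{\gamma-E_m(s)-s(1-\theta)(r(P')-r(P))+o(1)}.$$
At most $n^{1-(1-\theta)r(P)+o(1)}$ blocks have pattern $P$. The union bound over them is $n^{\gamma+g(s)-E_m(s)+o(1)}$, which vanishes for small $\gamma$. ∎

## Appendix C: Proof of Lemma 3

An edge of $B$ contributes equally to the actual and ideal scores unless its test receives another edge from $\mathcal D\cup\{B\}$. Contributions are bounded, so a disturbed block has at least $\xi\log n$ such edges, for a constant $\xi>0$.

Suppose that more than $|\mathcal D|/2$ blocks are disturbed. Take the union of $\mathcal D$ with $\lfloor|\mathcal D|/2\rfloor+1$ of them. This gives a set of $k$ blocks, with $1\le k\le2\epsilon K$, of which at least $k/3$ are disturbed. At least $\xi k\log n/3$ of its edges share a test with another of its edges. So when its edges are exposed in a fixed order, at least $\xi k\log n/6$ land on a test that was already hit.

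A fixed set of $k\le2\epsilon K$ blocks has at most $c_1k\log n$ edges. Given the past, each lands on an earlier test with probability at most $c_2\epsilon$. Here $c_1,c_2$ do not depend on $\epsilon$. The probability that a set as above exists is at most
$$\sum_{k\ge1}n^k\,2^{c_1k\log n}(c_2\epsilon)^{\xi k\log n/6}.$$
For small $\epsilon$ this is at most $\sum_{k\ge1}n^{-k}=o(1)$. ∎

## Appendix D: Proof of Theorem 1

Take schemes of rate $\tau$ with vanishing error probability. Pass to a subsequence on which $n\alpha^{\bar r}$ is bounded away from zero, and fix a small $\eta>0$. Let $M=[R+1,C-R]$, and call the other positions of a block its *margin*.

### 1) Reduction to independent blocks

If the decoder is told the status of an item, the item can be deleted from all tests. Indeed, when it is infected, the decoder can replace the affected outcomes by fresh samples of $W_1$. We make the following reductions.

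First, call a block *clean* if its last item and the item just before the block are healthy. Reveal the last item of every block and all items outside clean blocks. Fix a realization for which the conditional error probability is $o(1)$ and $(1-o(1))n/C$ blocks are clean. By the Markov property, the clean blocks have independent patterns $P\subseteq[C-1]$ with a common law $\pi(P)=\Theta(\alpha^{r(P)})$. For nonempty intervals,
$$\pi(P)=(1+o(1))Cq\,p^0(P),\qquad p^0(P)=\beta^2(1-\beta)^{|P|-1}/C.$$
From now on, "block" means clean block.

Second, give the decoder the margins of all blocks as side information, and delete them from the tests. Test $t$ now meets block $B$ in a set of positions $S_{t,B}\subseteq M$.

Third, a test that meets more than $(\log^2n)/q$ blocks has $V_t=0$ with probability $e^{-\Omega(\log^2n)}$. We discard these tests and simulate their outcomes from $W_1$, which adds $o(1)$ to the error probability. There remain $O(n\log^3n)$ incidences between blocks and tests, so only $o(n)$ blocks meet more than $\Delta=\lfloor\log^4n\rfloor$ tests. Reveal and delete those blocks, again fixing a realization with error probability $o(1)$.

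For the remaining design, define
$$\lambda_t=Cq\sum_B\ \sum_{P:\,P\cap S_{t,B}\ne\emptyset}p^0(P),\qquad u_t=e^{-(1-\eta)\lambda_t},$$
where $P$ ranges over intervals in $[C-1]$. Each block that meets $t$ contributes $\Theta(q)$ to $\lambda_t$. Up to a factor $1+o(1)$, this contribution is the probability that the block puts an infected item into $t$.

### 2) The local condition

Consider distinct admissible $P,P'\subseteq[C-1]$ that agree on the margin. Order them so that $r(P)\le r(P')$, which makes $g$ nonincreasing. Call the pair *free* in each of the following cases:

- $g\equiv0$;
- $g(1)=0$, $P'\not\subseteq P$ and $Z_1<1$;
- $g(1)=0$, $P\not\subseteq P'$ and $Z_0<1$.

A free pair satisfies (F2) whenever all singletons have positive degree in some pool. Take $s=1/2$ in the first case and $s=1$ in the others.

For a block $B$, let $\mathcal T^+$ be the tests for which $S_{t,B}$ meets $P'$ and misses $P$. Define $\mathcal T^-$ with the roles exchanged, and put
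$$E_B(s)=\sum_{t\in\mathcal T^+}\phi_s((1-\eta)\lambda_t)+\sum_{t\in\mathcal T^-}\phi_{1-s}((1-\eta)\lambda_t).$$

**Lemma 4.** *There is a finite set $\Sigma\subset(0,1)$, independent of $n$, with the following property. For each pair that is not free, all but $o(n)$ blocks have some $s\in\Sigma$ with $E_B(s)\ge(1-2\eta)g(s)\log n$.*

*Proof.* Test $t$ meets $O(\lambda_t/q)$ blocks, and $T/q=O(n\log n)$. Also, $\lambda_tu_t$ is bounded. By counting incidences, all but $o(n)$ blocks $B$ satisfy
$$\lambda_t\ge\log^{-2}n\ \text{ for every $t$ meeting $B$},\qquad\sum_{t\text{ meeting }B}u_t\le\log^{3/2}n.\tag{8}$$
We consider only these blocks. Call a test *unmasked* for $B$ if no other block puts an infected item into it.

Let $\mathcal A$ be the event that the true configuration has posterior probability at most $1/2$. Given an observation at which the decoder's output has posterior probability at most $1/2$, success is no more likely than error. So $\Pr(\mathcal A)$ is at most twice the error probability, and $\Pr(\mathcal A)\to0$.

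**Case 1: $g(1)>0$.** Suppose that, along a subsequence, $\Omega(n)$ blocks are *weak*, meaning that $E_B(s)<(1-\eta)g(s)\log n$ for all $s\in[0,1]$.

Let $\kappa=\log^4n$, and generate the patterns in two steps. Each block receives a nonempty *proposal* $P''$ with probability $\kappa\pi(P'')$, and no proposal otherwise. Each proposal is then realized independently with probability $1/\kappa$. By Chernoff bounds, whp:

- every test meets $O(\log^6n)$ blocks that have proposals;
- every test with $\lambda_t\ge\log^{-2}n$ meets at least $(1-\eta)\kappa\lambda_t+1$ proposed patterns;
- $n^{g(1)+o(1)}$ weak blocks have proposal $P'$.

Fix such proposals. Join two blocks with proposals if they share a test. This graph has polylogarithmic degree. We can therefore greedily choose a set $\mathcal I$ of $n^{g(1)+o(1)}$ weak blocks with proposal $P'$ whose pairwise distances are at least three.

For $B\in\mathcal I$, let $X_B=0$ if its proposal is not realized. Otherwise, consider the factor by which the posterior probability changes when the true pattern of $B$ is switched from $P'$ to $P$, and let $X_B$ be the minimum of this factor and 1. The posterior is that of the decoder, who does not see the proposals. The switch preserves the margins.

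Each $X_B$ depends only on the realization bits of $B$ and its neighbors, and on the noise in the tests meeting $B$. So the $X_B$ are independent. Moreover, $\sum_BX_B\ge1$ implies $\mathcal A$.

Let $N_\pm$ count the unmasked tests in $\mathcal T^\pm$. Then
$$\mathbb EX_B=\frac{\mathbb E\,\mathrm{err}(N_+,N_-)}{\kappa\,\pi(P')},\tag{9}$$
where
$$\mathrm{err}(k,l)=\sum_y\min\big\{\pi(P)(W_0^{\otimes k}\otimes W_1^{\otimes l})(y),\ \pi(P')(W_1^{\otimes k}\otimes W_0^{\otimes l})(y)\big\}.$$
This function is nonincreasing in both arguments.

*Making the masks independent.* The indicator $\chi_t$ that $t$ is unmasked is a nonincreasing function of the realization bits, with mean at most $u_t$. Harris' inequality [18] states that two nonincreasing functions of independent bits have nonnegative covariance.

Let $\psi$ be convex, and replace the indicators in $N_+$ one at a time by independent copies. If $N'$ is the sum of the other terms, replacing $\chi_t$ lowers $\mathbb E\psi(N'+\chi_t)$ by
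$$\mathrm{Cov}\big(\chi_t,\ \psi(N'+1)-\psi(N')\big)\ge0 .$$
Let $\tilde N_\pm$ be independent sums of independent $\mathrm{Bern}(u_t)$ variables over $\mathcal T^\pm$. The convex nonincreasing function $\psi(x)=(k+1-x)_+$ gives
$$(k+1)\Pr(N_+\le k)\ge\mathbb E\psi(N_+)\ge\mathbb E\psi(\tilde N_+)\ge\Pr(\tilde N_+=k),$$
and likewise for $N_-$. By Harris' inequality again,
$$\mathbb E\,\mathrm{err}(N_+,N_-)\ge\mathrm{err}(k,l)\Pr(N_+\le k)\Pr(N_-\le l).$$
Averaging over $0\le k,l\le\Delta$ yields
$$\mathbb E\,\mathrm{err}(N_+,N_-)\ge(\Delta+1)^{-4}\,\mathbb E\,\mathrm{err}(\tilde N_+,\tilde N_-).\tag{10}$$

*The independent experiment.* The last expectation equals $\sum\min(f,f')$. Here $f$ and $f'$ are the joint laws of the independent masks and the unmasked outcomes under $P$ and $P'$, multiplied by $\pi(P)$ and $\pi(P')$ respectively. On their common support put $\ell=\log(f'/f)$ and
$$\Psi(s)=\sum f^{1-s}f'^{\,s}=\pi(P)^{1-s}\pi(P')^s\,2^{-E_B(s)}.$$
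Let $s$ minimize $\Psi$ on $[0,1]$, and let $\mathbb E_s$ refer to the law $f^{1-s}f'^{\,s}/\Psi(s)$. By Jensen's inequality,
$$\sum\min(f,f')=\Psi(s)\,\mathbb E_s2^{-\max\{s\ell,-(1-s)\ell\}}\ge\Psi(s)\,2^{-\mathbb E_s\max\{s\ell,-(1-s)\ell\}}.$$
By minimality, $\mathbb E_s\ell$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the expectation in the last exponent is at most $\mathbb E_s|\ell-\mathbb E_s\ell|$.

Under $\mathbb E_s$ the tests are independent. Test $t$ adds a bounded amount to $\ell$, and adds zero with probability at least $1-u_t$. By (8), $\ell$ has variance $O(\log^{3/2}n)$. Since $B$ is weak,
$$\sum\min(f,f')\ge n^{-o(1)}\Psi(s)\ge n^{g(s)-1-(1-\eta)g(s)-o(1)}\ge n^{-1+\eta g(1)-o(1)}.$$

Combine this with (9), (10) and $\pi(P')=n^{g(1)-1+o(1)}$. We get $\sum_{B\in\mathcal I}\mathbb EX_B\ge n^{\eta g(1)-o(1)}\to\infty$. The $X_B$ are independent and lie in $[0,1]$, so their sum exceeds 1 whp. This contradicts $\Pr(\mathcal A)\to0$. Hence only $o(n)$ blocks are weak.

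It remains to restrict $s$ to a grid. For small $\epsilon$, let $\Sigma$ meet every subinterval of $[0,1]$ of length $\epsilon$. Given $s$, choose $s'\in\Sigma\cap[(1-\epsilon)s,(1-\epsilon)s+\epsilon]$. Since $E_B$ is concave and nonnegative, $E_B(s')\ge(1-\epsilon)E_B(s)$. Also $|g(s')-g(s)|\le\epsilon$ and $g\ge g(1)>0$. The claim follows for small enough $\epsilon$.

**Case 2: $g(1)=0<g(0)$.** Here $r(P')=\bar r$ and $g(s)=(1-s)g(0)$. Put
$$D_B=\sum_{t\in\mathcal T^+}u_tD(W_1\|W_0)+\sum_{t\in\mathcal T^-}u_tD(W_0\|W_1).$$
Every divergence that occurs is finite, because the pair is not free. Suppose that, along a subsequence, $\Omega(n)$ blocks have $D_B<(1-\eta)g(0)\log n$.

For such a block, let $\ell_B$ be the log-likelihood ratio of $P'$ against $P$ when all other patterns are known. By (8), each test $t$ meeting $B$ is unmasked with probability at most $u_t$. Given $P_B=P'$, we thus have $\mathbb E\ell_B\le D_B$. Also $\mathbb E2^{-\ell_B}\le1$, so $\mathbb E(\ell_B)_+\le D_B+1$. By Markov's inequality, with conditional probability at least $\eta/2$,
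$$\ell_B\le\log\frac{\pi(P)}{\pi(P')}=(g(0)+o(1))\log n.\tag{11}$$
Together, $P_B=P'$ and (11) imply $\mathcal A$.

Since $n\pi(P')$ is bounded away from zero, we can choose a set $\mathcal I$ of these blocks with $|\mathcal I|\pi(P')\to c\in(0,\eta/4]$. For $B\in\mathcal I$, consider the event that $B$ is the only block of $\mathcal I$ with pattern $P'$ and that (11) holds. These events are disjoint, and each has probability at least $\pi(P')(\eta/4-o(1))$. So $\Pr(\mathcal A)\ge c\eta/4-o(1)$, a contradiction.

Hence all but $o(n)$ blocks have $D_B\ge(1-\eta)g(0)\log n$. By (4), some fixed $s<1$ satisfies $E_B(s)\ge(1-\eta)(1-s)D_B$ for all $B$. Adding this $s$ to $\Sigma$ completes the proof. ∎

### 3) The information condition

For each block, list one value of $s$ from Lemma 4 for each pair that is not free. This list is the *class* of the block. The number of possible classes is a constant, and only $o(n)$ blocks have none.

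Pass to a subsequence on which the class sizes satisfy $N_m/(n/C)\to\mu_m$. Retain the classes with $\mu_m>0$. Their weights sum to 1. Call a type $(m,P)$ *inner* if $P\subseteq M$, in which case $p(P)=p^0(P)$. For a set $A$ of inner types, put
$$x_t(A)=Cq\sum_{(m,P)\in A}p(P)\,\#\{B\text{ of class }m:\ S_{t,B}\cap P\neq\emptyset\}.$$

**Lemma 5.** *For every nonempty set $A$ of inner types,*
$$\sum_tF(x_t(A),\lambda_t)\ge(1-o(1))(1-\theta)\,\omega(A)K\log n .$$

*Proof.* Let $U$ be the list of all patterns. Let $G$ reveal the pattern of each block, except that it only says "hidden" when the block is healthy or has a type in $A$. The margins are a function of $G$. By independence of the blocks,
$$H(U|G)\ge(1-o(1))\sum_{(m,P)\in A}N_m\pi(P)\log\frac1{\pi(P)}=(1-o(1))(1-\theta)\,\omega(A)K\log n .$$

If $N$ blocks are infected, then $U$ has a prefix-free description of $O((N+1)\log n)$ bits. Also $\mathbb EN^2=O(K^2)$. Writing $\mathcal E$ for the error event, the Cauchy–Schwarz inequality gives
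$$H(U|G,Y)\le1+O(\log n)\,\mathbb E[(N+1)\mathbf 1_{\mathcal E}]=o(K\log n).$$

Let $G_t$ indicate that a block that is not hidden puts an infected item into test $t$. Put $v_t=\Pr(V_t=0)$ and $v'_t=\Pr(G_t=0)$. Since the channel is memoryless and $G_t$ is a function of $G$,
$$H(U|G)-H(U|G,Y)\le\sum_t\big[H(Y_t|G_t)-H(Y_t|V_t)\big]=\sum_tv'_t\,I(v_t/v'_t).$$

Both $v_t$ and $v_t'$ are products over the blocks meeting $t$. Each factor is $1-\Theta(q)$, since the pattern $[C-1]$ is never hidden. Therefore
$$v_t=e^{-(1+o(1))\lambda_t},\qquad v'_t=e^{-(1+o(1))(\lambda_t-x_t(A))},$$
uniformly in $t$. The function $v'I(v/v')$ is uniformly continuous on $0\le v\le v'\le1$. Each term of the sum is thus $F(x_t(A),\lambda_t)+o(1)$, and there are $O(K\log n)$ terms. ∎

### 4) Building a profile

Let $\epsilon_R=2\beta^{-2}(1-\beta)^R$ and $\zeta=(1+\epsilon_R)/(1-2\eta)$. Fix one sufficiently large $n$ in the subsequence. Use the retained classes, and create one pool for each test $t$ that meets a block of a retained class, with
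$$\rho_t=\frac{\zeta}{K\log n},\qquad\delta_t(m,S)=\frac{\#\{B\text{ of class }m:\ S_{t,B}=S\}}{N_m\log n}.$$
Write $\lambda'_t$ and $x'_t(A)$ for the loads of this profile.

An interval that meets $M$ and contains $1$ or $C$ must contain $[1,R+1]$ or $[C-R,C]$. By (5), such intervals have total $p$-mass at most $2(1-\beta)^R/C$. All other intervals that meet $M$ have $p=p^0$. The intervals meeting a nonempty $S\subseteq M$ have $p^0$-mass at least $\beta^2/C$. Hence
$$\lambda'_t\le(1+o(1))\frac{1+\epsilon_R}{\zeta}\lambda_t\le(1-\eta)\lambda_t .$$
For a set $A$ of inner types we also have $x'_t(A)=(1+o(1))x_t(A)/\zeta$.

Since $\zeta>1$, concavity and monotonicity of $F$ give $\zeta F(x_t'(A),\lambda'_t)\ge(1-o(1))F(x_t(A),\lambda_t)$. By Lemma 5, the left side of (F1) is at least $(1-2\eta)(1-\theta)\omega(A)$ for every set $A$ of inner types. Averaging Lemma 4 over a class gives $E_m(s)\ge(1-2\eta)g(s)>0$ for each pair that is not free, at the value of $s$ listed for that class.

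Now multiply all sizes and degrees by $1/(1-3\eta)$. The loads do not change, and these instances of (F1) and (F2) hold strictly.

We add two pools of load 1, with the same degrees for all classes. The first gives degree $\eta$ to every singleton. By (5) it has size $\eta$, and it handles the free pairs. The second gives degree $\delta_0$ to each singleton of the margin, where $\delta_0$ satisfies
$$\delta_0\phi_{1/2}(1)>1,\qquad\delta_0I(e^{-1})>1.$$
Its size is $2R\delta_0/C$.

We check the remaining instances of the two conditions.

- If two patterns differ on the margin, the second pool gives (F2) at $s=1/2$.
- If they agree on the margin and both contain $C$, delete $C$ from both. This leaves $E_m$ unchanged and cannot decrease $g$, so (F2) follows from a case already covered.
- For any set $A$ of types, split it into its inner part $A'$ and the rest $A''$. If $A'$ is nonempty, the pools built from tests contribute more than $(1-\theta)\omega(A')$ to (F1). If $A''$ is nonempty, the second pool contributes more than $\omega(A'')$, by (3).

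The profile is therefore feasible, and for large $n$ its cost is at most
$$\frac{(1+\epsilon_R)(\tau+\eta)}{(1-2\eta)(1-3\eta)}+\eta+\frac{2R\delta_0}C .$$
Letting $\eta\to0$ proves the theorem with $c_W=2\delta_0$. ∎

## Appendix E: Proof of Corollary 1

**Lower bounds.** Take a feasible profile. Condition (F1) for the set of all types, together with (3) and $\bar p\ge\beta$, shows that its cost is at least $\tau_{\rm ent}$.

For $i\in S$, let $h(i,S)$ be the distance from $i$ to the preceding element of $S$, or $\infty$ if there is none. By (5), the intervals $P$ with $\min(P\cap S)=i$ have total mass $(1-(1-\beta)^{h(i,S)})/C$. The definition of $\lambda_j$ then gives
$$\sum_j\rho_j=\frac1C\sum_m\mu_m\sum_{i=1}^C\ \sum_j\sum_{S\ni i}\frac{\delta_j(m,S)\big(1-(1-\beta)^{h(i,S)}\big)}{\lambda_j}.\tag{12}$$

Fix $m$ and $i>R$. For each $j$ and each $S\ni i$, place mass $\delta_j(m,S)$ at $\lambda_j$. Assign it to $\nu_1$ if $h(i,S)>R$, and to $\nu_2$ otherwise. Condition (F2) for the pair $[i-R,i-1]$, $[i-R,i]$ gives the first constraint in the definition of $\tau_{\rm loc}$. Condition (F2) for $\emptyset$, $\{i\}$ gives the second.

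So the sum over $j$ and $S$ in (12) is at least $(1-(1-\beta)^R)\tau_{\rm loc}$. Letting $C\to\infty$ and then $R\to\infty$ shows that $\tau^*\ge\tau_{\rm loc}$.

**Upper bounds.** We use one class and two kinds of pools with degree $\delta$ and load $\lambda$. An *item pool* gives degree $\delta$ to every singleton and has size $\delta/\lambda$. A *block pool* gives degree $\delta$ to $[C]$ and has size $\bar p\delta/\lambda$. By (3), either kind contributes at least
$$\delta\,\omega(A)\,I(e^{-\lambda})/\lambda\tag{13}$$
to (F1).

Choose $\lambda^*$ with $I(e^{-\lambda^*})=\mathrm{Cap}$. The block pool with load $\lambda^*$ and degree $\delta^*=(1+\epsilon)(1-\theta)\lambda^*/\mathrm{Cap}$ satisfies (F1) on its own. Its size tends to $(1+\epsilon)\tau_{\rm ent}$ as $C\to\infty$.

*The case $\theta=0$.* Here $\bar r=1$, and $\tau_{\rm loc}=0$, as one sees by taking $s=1$. Add an item pool of size $\epsilon$. It gives (F2) for any two nonempty admissible patterns, since they have $g\equiv0$. For $P=\emptyset$ we have $g(s)=1-s$. By (2)–(4) and concavity of $F$,
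$$\liminf_{s\uparrow1}\frac{\delta^*\phi_s(\lambda^*)}{1-s}\ge\delta^*e^{-\lambda^*}D(W_1\|W_0)\ge\frac{\delta^*\,\mathrm{Cap}}{\lambda^*}>1 .$$
So (F2) holds for $s$ near 1. Letting $C\to\infty$ and $\epsilon\to0$ gives $\tau^*=\beta/\mathrm{Cap}$.

*The case $\theta>0$.* Take $(\nu_1,\nu_2,s)$ nearly optimal for $\tau_{\rm loc}$. Add an item pool for each atom of $\nu_1$ and a block pool for each atom of $\nu_2$. The load is the location of the atom, and the degree is $1+\epsilon$ times its mass.

Two nonempty patterns have $g\le\theta$, and we may order them so that $P'\not\subseteq P$. The first constraint then gives (F2) at a minimizer of $Z_s$. For $P=\emptyset$ we have $g(s)\le1-s(1-\theta)$, and the second constraint gives (F2). Letting $C\to\infty$ and $\epsilon\to0$ yields $\tau^*\le\tau_{\rm ent}+\tau_{\rm loc}$.

*Large $\theta$.* Let $\theta\ge1/2$ and $\Gamma=\max_\lambda\lambda\phi_*(\lambda)$. A single atom $\nu_1$ with $\int\phi_*\,d\nu_1=1$ shows that $\tau_{\rm loc}\le1/\Gamma$. So a nearly optimal solution has $\int d\nu_1/\lambda\le2/\Gamma$.

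The function $\lambda\phi_*(\lambda)$ tends to zero at $0$ and at $\infty$, so it is at most $\Gamma/8$ outside some compact set $\mathcal K\subset(0,\infty)$. It follows that $\int_{\mathcal K}\phi_*\,d\nu_1\ge1/4$. Hence $\int\lambda^{-1}I(e^{-\lambda})\,d\nu_1\ge c$ for a constant $c>0$ that depends only on the channel.

If $1-\theta<c$, then by (13) the item pools satisfy (F1) on their own. The pool of degree $\delta^*$ can then be dropped, which gives $\tau^*=\tau_{\rm loc}$. ∎
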